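# The Worst-case Gap: A Sharp Factor of Two for Integer Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest linear programming relaxation gap over a box of right-hand sides is a basic measure of the quality of an integer programming model. We determine how well it can be estimated by solving the model at polynomially many right-hand sides. We assume nonnegative integral data, a fixed number of constraints, and a box anchored at the origin. For every fixed $\epsilon>0$, a random sample of polynomial size, drawn without reading the objective, contains with high probability a right-hand side whose absolute gap is within a factor $2+\epsilon$ of the worst. In contrast, approximating the worst gap within a factor $2-\epsilon$ is $\Pi_2^p$-hard, even for one knapsack constraint. Both results hold over discrete sets and over hyper-rectangles. Unless the polynomial hierarchy collapses, two is also the exact threshold of $\Pi_2^p$-hardness for three classical quantities: the lattice programming gap of a cyclic group problem, the Frobenius number, and the covering radius of a binary linear code. For codes, this closes the range of factors left undecided by Guruswami, Micciancio, and Regev (2005).

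**Keywords:** Gap function, sampling, polynomial hierarchy, Frobenius number, covering radius

## 1 Introduction

A model that will be solved for many right-hand sides should have a small relaxation gap at all of them. Ajayi et al. (2022) make this precise through the gap function, which records the linear programming relaxation gap at each right-hand side. They compute its supremum over a box with a formulation of exponential size, and Alfant et al. (2023) extend the approach to mixed-integer programs. A modeler with a good solver would prefer to try a moderate number of right-hand sides. Ajayi et al. (2022) caution that sampling may yield only bounds on the supremum. We ask how good those bounds can be made, and whether a cleverer use of the solver can improve them.

The study of the gap function begins with the periodicity theorem of Gomory (1965). Hoşten and Sturmfels (2007) and Eisenbrand and Shmonin (2008) compute the maximum gap in polynomial time when the number of variables is fixed. Aliev et al. (2017) bound it for knapsack problems. When the number of variables is part of the input, Eisenbrand et al. (2013) prove NP-hardness, and Aliev (2015) does so for group problems. NP-hardness does not answer our question, because we grant the modeler an integer programming solver.

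Related quantities have been studied at the second level of the polynomial hierarchy. The Frobenius number is NP-hard to compute (Ramírez Alfonsín 1996), and a preprint of Matsubara (2016) gives second-level hardness for its exact value. McLoughlin (1984) proves that the covering radius problem for linear codes is $\Pi_2^p$-complete. The closest work is Guruswami et al. (2005). They show that the covering radius of a code is $\Pi_2^p$-hard to approximate within some constant larger than one, and that the factor two lies in the Arthur–Merlin class AM. Haviv and Regev (2012) prove $\Pi_2^p$-hardness for lattices, with factors up to $3/2$ in the maximum norm. To our knowledge, $\Pi_2^p$-hardness at every factor below two was not known for any quantity in Table 1.

In this paper, we show that the answer is a factor of two, for nonnegative integral data, a fixed number of constraints, and boxes anchored at the origin. Sampling achieves every factor above two. Unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm achieves a constant factor below two, even if it solves integer programs at unit cost.

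The sampling result develops the halving argument of Guruswami et al. (2005). With two or more constraints, the gap function is not subadditive, and we replace subadditivity by a splitting inequality along an optimal integer solution. The hardness proof combines list decoding, assignment testers, and parallel repetition. Its main new step is a labeling problem in which a good solution survives every choice of an adversary, yet cheating requires a second label almost everywhere.

Several ingredients are borrowed. Condon et al. (1995) protect an adversary's moves with error-correcting codes, and Haviv et al. (2007) reduce the number of occurrences of universal variables. Mossel and Umans (2002) use list decoding to obtain a similar threshold of two for the VC dimension of succinctly described set systems. Our passage from labels to digits follows the covering reductions of Lund and Yannakakis (1994) and Guruswami et al. (2005).

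Section 2 gives preliminaries. Section 3 presents the sampling algorithm, Section 4 the matching hardness theorem, and Section 5 the consequences for the three classical quantities.

| Quantity | In AM | $\Pi_2^p$-hard for every factor below two |
|---|---|---|
| Supremum gap, discrete set, fixed number of constraints | Every factor above two (Section 3.1) | Section 4.3 |
| Supremum gap, hyper-rectangle, fixed number of constraints | Every factor above two (Section 3.2) | Section 4.3 |
| Lattice programming gap, cyclic group | Factor two (Section 5) | Section 5 |
| Frobenius number | Factor two (Section 5) | Section 5 |
| Covering radius, binary linear code | Factor two (Guruswami et al. 2005) | Section 5 |

Table 1: Approximation thresholds addressed in Sections 3–5.

All proofs are in Appendices A–D.

## 2 Preliminaries and a Splitting Property of Gap Functions

Two examples indicate what a sampling scheme must overcome.

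**Example 1.** Consider $\max\{Kx_1+(K+1)x_2 \mid Kx_1+(K+1)x_2\le\beta,\ x\in\mathbb Z_+^2\}$ with $\beta$ integral. The gap is $K-1$ at $\beta=K-1$, and it is zero for all $\beta\ge K(K-1)$. Uniform sampling from a very large box therefore sees only perfect relaxations. However, at least half of the right-hand sides in $\{0,\dots,K-1\}$ have at least half of the worst gap. $\square$

**Example 2.** Consider $\max\{2x \mid 2x\le\beta_1,\ 2x\le\beta_2,\ x\in\mathbb Z_+\}$. The gap is one at $(1,1)$ and zero at $(1,0)$ and $(0,1)$. Thus a bad right-hand side can be the sum of two good ones. $\square$

### 2.1 Preliminaries

We make the following assumption throughout.

**A1.** *The data satisfy $A\in\mathbb Z_+^{m\times n}$, $c\in\mathbb Z_+^n$, and $b\in\mathbb Z_+^m$. They are encoded in binary, and $A$ has no zero column.*

For $\beta\in\mathbb R_+^m$, let
$$z_{LP}(\beta)=\max\{c^Tx\mid Ax\le\beta,\ x\in\mathbb R^n_+\},\qquad z_{IP}(\beta)=\max\{c^Tx\mid Ax\le\beta,\ x\in\mathbb Z^n_+\}.$$
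The *absolute gap function* is $\Gamma=z_{LP}-z_{IP}$. The function $z_{LP}$ is concave and nondecreasing. The function $z_{IP}$ is superadditive and satisfies $z_{IP}(\beta)=z_{IP}(\lfloor\beta\rfloor)$.

Let $\mathcal B(0,b)=\{\beta\mid 0\le\beta\le b\}$ and $\widehat{\mathcal B}(0,b)=\mathcal B(0,b)\cap\mathbb Z^m$. In the notation of Ajayi et al. (2022), our metrics are
$$\Delta_{SAD}=\max_{\beta\in\widehat{\mathcal B}(0,b)}\Gamma(\beta),\qquad \Delta_{SAH}=\sup_{\beta\in\mathcal B(0,b)}\Gamma(\beta).$$
We write $[k]=\{1,\dots,k\}$.

**Definition 1.** *Let $\Delta$ be a quantity attached to each instance, and let $\rho\ge1$. In the problem $\mathrm{Verify}_\rho(\Delta)$, an instance and a rational $\tau>0$ are given. The answer must be yes if $\Delta\le\tau$ and no if $\Delta>\rho\tau$.*

Any estimate lying in $[\Delta/\rho,\Delta]$ solves $\mathrm{Verify}_\rho(\Delta)$.

Deciding a sentence $\forall u\,\exists x\ \varphi(u,x)$, with $\varphi$ a Boolean formula, is $\Pi_2^p$-complete (Stockmeyer 1976). A problem is in AM if a random challenge followed by a polynomial-size certificate decides it with bounded error. The polynomial hierarchy collapses if a $\Pi_2^p$-hard problem is in AM (Boppana et al. 1987). It also collapses if such a problem is solvable in randomized polynomial time with an NP oracle, by the relativized form of a theorem of Zachos (1988).

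### 2.2 Splitting a Right-hand Side

Append slack columns of zero profit to obtain $\bar A=[A\ I]$, with columns $\bar a^1,\dots,\bar a^{\bar n}$, where $\bar n=n+m$. Although $\Gamma$ need not be subadditive, it is nearly so along an optimal integer solution.

**Proposition 1.** *Let $\beta^*\in\mathbb Z_+^m$, and let $x^*\in\mathbb Z_+^{\bar n}$ be an optimal integer solution with $\bar Ax^*=\beta^*$. Let $\delta\in[0,1]$. If $\beta=\bar Ax$ for a real vector $x$ with $0\le x\le\delta x^*$, then*
$$\Gamma(\beta)+\Gamma(\beta^*-\beta)\ge(1-\delta)\Gamma(\beta^*).$$

### 2.3 Results from the Literature

A *game* consists of a directed multigraph on a vertex set $V$, an alphabet $\Sigma$, and a set of accepted pairs in $\Sigma^2$ for each ordered pair of vertices joined by an arc. A *strategy* is a pair of maps $f_1,f_2:V\to\Sigma$. It wins the arc $(v,v')$ if $(f_1(v),f_2(v'))$ is accepted. The *value* of the game is the largest fraction of arcs won by a strategy.

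The *$r$-fold repetition* has vertex set $V^r$ and alphabet $\Sigma^r$. Its arcs are the $r$-tuples of arcs, and a pair of answers is accepted if it is accepted in every coordinate.

We use five known results.

**F1 (Flatness; see Eisenbrand and Shmonin 2008, Theorem 2.1).** For each $m$ there is a constant $\omega_m$ such that every convex body of dimension at most $m$ and lattice width greater than $\omega_m$ contains a lattice point.

**F2 (Guruswami and Sudan 1999).** Given at most $S$ points of $\mathbb F^2$, where $\mathbb F$ is a finite field, one can list all polynomials of degree at most $\nu$ whose graphs contain more than $\sqrt{\nu S}$ of the points. The time is polynomial in $S$, $\nu$, and $|\mathbb F|$.

**F3 (Assignment testers; Dinur 2007, see also Ben-Sasson et al. 2006).** There are an alphabet $\Sigma\supseteq\{0,1\}$, a constant $\zeta>0$, and a polynomial-time algorithm with the following property. It converts a Boolean circuit into a list of binary constraints on the input bits and on auxiliary variables over $\Sigma$. Every accepted input extends to an assignment satisfying all constraints. If an input is at relative Hamming distance at least $\delta$ from all accepted inputs, then every extension violates at least a $\zeta\delta$ fraction of the constraints.

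**F4 (Parallel repetition; Raz 1998).** For every $\Sigma$ and $\xi>0$ there is $\kappa>0$ such that, for every game over $\Sigma$ of value at most $1-\xi$, the $r$-fold repetition has value at most $2^{-\kappa r}$.

**F5 (Expanders; see Hoory et al. 2006).** For every $\lambda>0$ there is a degree $d'$ with the following property. For each $\ell$, one can construct in time polynomial in $\ell$ a $d'$-regular multigraph on $[\ell]$ whose normalized adjacency matrix has norm at most $\lambda$ on the vectors of sum zero.

We use two standard consequences of F5. If $\mu_H(p)$ is the fraction of the neighbors of $p$ that lie in $H\subseteq[\ell]$, counted with multiplicity, then
$$\sum_{p\in[\ell]}\big(\mu_H(p)-|H|/\ell\big)^2\le\lambda^2|H|. \tag{1}$$
If $\lambda=1/2$ and $|H|\le\ell/2$, then at least $|H|/4$ edges leave $H$.

## 3 The Supremum within a Factor above Two

### 3.1 Sampling over a Discrete Set

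Proposition 1 pairs right-hand sides so that one member of each pair has nearly half of the worst gap. The difficulty is to sample these pairs without knowing $x^*$. We show that, once a bounded number of columns is removed from $x^*$, they fill a polynomial fraction of one of polynomially many parallelepipeds.

**Theorem 1.** *Fix $m$ and $\epsilon>0$. There is a randomized polynomial-time algorithm that reads only $A$ and $b$ and outputs a list of points of $\widehat{\mathcal B}(0,b)$. For each objective $c$, with probability at least $3/4$, some listed $\beta$ satisfies $\Gamma(\beta)\ge\Delta_{SAD}/(2+\epsilon)$.*

Repetition makes the failure probability exponentially small.

### 3.2 Sampling over a Hyper-rectangle

The supremum over a hyper-rectangle need not be attained, but a grid of constant mesh approximates it.

**Theorem 2.** *Theorem 1 also holds with $\Delta_{SAH}$ in place of $\Delta_{SAD}$ and with a list of rational points of $\mathcal B(0,b)$.*

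**Corollary 1.** *Fix $m$ and $\rho>2$. Both $\Delta_{SAD}$ and $\Delta_{SAH}$ can be estimated within a factor $\rho$, with bounded error probability, by solving polynomially many linear and integer programs. Moreover, $\mathrm{Verify}_\rho(\Delta_{SAD})$ and $\mathrm{Verify}_\rho(\Delta_{SAH})$ are in AM.*

## 4 The Supremum within a Factor below Two

Throughout this section, $\eta>0$ is a small constant with $1/\eta$ integral, and $\Psi$ is a sentence $\forall u\in\{0,1\}^\nu\ \exists x\ \varphi(u,x)$. All other constants may depend on $\eta$.

The right-hand side will play the universal player. If $\Psi$ is true, every right-hand side must have a small gap, including those that encode no assignment. If $\Psi$ is false, a counterexample $u$ must remain effective when almost all of its encoding is overwritten.

### 4.1 Encoding the Universal Choice

The first lemma is a standard form of list recovery for concatenated Reed–Solomon codes.

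**Lemma 1.** *There are a constant $q$ and a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^\nu\to[q]^t$, with $t$ polynomial in $\nu$, that have the following property. Given sets $\Lambda_1,\dots,\Lambda_t\subseteq[q]$ of size at most $1/\eta$, one can list in polynomial time all $u$ such that $\mathrm{Enc}(u)_i\in\Lambda_i$ for at least $\eta t$ positions $i$.*

We ask the existential player to answer every assignment in this list. This gives a game whose graph does not depend on the universal player's choice.

**Lemma 2.** *There are constants $d\ge2$ and $\xi>0$ and a polynomial-time algorithm that converts $\Psi$ into a game over $\Sigma$ with all in-degrees and out-degrees equal to $d$. One third of the vertices are designated as probes. Each probe has a position $i\in[t]$ and a symbol $a\in[q]$, and all positions are equally frequent. The following statements hold.*

*(I) Arcs leaving a probe accept exactly the pairs of equal answers, and some strategy wins every arc.*

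*(II) Suppose $\Psi$ is true. For all sets $\Lambda_1,\dots,\Lambda_t\subseteq[q]$ of size at most $1/\eta$, some strategy wins every arc and has $f_1=1$ at every probe $(i,a)$ with $a\in\Lambda_i$.*

*(III) Suppose $\Psi$ is false. There is $y^*\in[q]^t$ such that, for every $I\subseteq[t]$ with $|I|\ge2\eta t$, the game $G_I$ has value at most $1-\xi$. Here $G_I$ is the game in which an arc leaving a probe $(i,y_i^*)$ with $i\in I$ accepts only the pair $(1,1)$.*

### 4.2 A Labeling Problem with Threshold Two

**Definition 2.** *A labeling system consists of variables with finite alphabets, a set $U$ of universal variables with alphabet $[q]$, and constraints. Each constraint specifies a nonempty set of allowed tuples on some of the variables.*

*A multi-assignment gives each variable $v$ a set $S_v$ of labels. It is satisfying if each constraint has an allowed tuple whose entries all belong to the corresponding sets.*

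*Given a target $y\in[q]^U$, a universal variable $p$ is faithful if $S_p=\{y_p\}$. The cost of the multi-assignment is $\sum_{v\notin U}|S_v|$, plus one for each faithful universal variable, plus two for each other universal variable.*

**Proposition 2.** *There is a polynomial-time algorithm that converts $\Psi$ into a labeling system with $N=|U|\ge1/\eta$. The alphabet sizes, the arities, and the number of constraints containing any one variable are bounded by a constant. The following statements hold.*

*(I) If $\Psi$ is true, then every target has a satisfying multi-assignment of cost at most $(1+2\eta)N$ in which all universal variables are faithful.*

*(II) If $\Psi$ is false, then there is a target for which every satisfying multi-assignment costs more than $(2-6\eta)N$.*

### 4.3 From Labels to a Knapsack

Because the degrees are bounded, each label affects a bounded number of digits of a large integer. We can therefore afford one item for every pattern on those digits.

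**Proposition 3.** *There is a polynomial-time algorithm that converts $\Psi$ into integers $N\ge1/\eta$, $D$, and $1=g_1<\dots<g_k<D$ with the following properties. Repeated terms are allowed in all sums.*

*(I) If $\Psi$ is true, then every integer in $[0,D)$ is a sum of at most $(1+2\eta)N$ of the $g_j$.*

*(II) If $\Psi$ is false, then some integer $z^*\in[0,D)$ is not congruent modulo $D$ to any sum of at most $(2-6\eta)N$ of the $g_j$.*

**Theorem 3.** *For every fixed $m\ge1$ and $1\le\rho<2$, the problems $\mathrm{Verify}_\rho(\Delta_{SAD})$ and $\mathrm{Verify}_\rho(\Delta_{SAH})$ are $\Pi_2^p$-hard.*

In the yes-instances of the reduction, the bound on the gap holds for every $\beta\ge0$. Thus the hardness also applies to the supremum over all nonnegative right-hand sides.

**Corollary 2.** *Fix $m$ and a constant $\rho\ge1$, and suppose the polynomial hierarchy does not collapse. A randomized polynomial-time algorithm with an integer programming oracle can estimate $\Delta_{SAD}$ within a factor $\rho$ if $\rho>2$, and it cannot if $\rho<2$. The same holds for $\Delta_{SAH}$.*

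## 5 Group Problems, the Frobenius Number, and the Covering Radius

Given generators $g_1,\dots,g_k$ of $\mathbb Z/D\mathbb Z$ and costs $l\in\mathbb Z_+^k$, the *lattice programming gap* of the cyclic group problem is
$$\max_z\ \min\Big\{l^Tx \;\Big|\; \sum_jg_jx_j\equiv z \pmod D,\ x\in\mathbb Z_+^k\Big\}.$$
The *Frobenius number* of positive integers with greatest common divisor one is the largest integer that is not a nonnegative integral combination of them. The *covering radius* of a binary linear code, given by a parity-check matrix, is the largest Hamming distance from a word to the code.

**Theorem 4.** *Let $\Delta$ be any of these three quantities. Then $\mathrm{Verify}_\rho(\Delta)$ is $\Pi_2^p$-hard for every $1\le\rho<2$, and $\mathrm{Verify}_2(\Delta)$ is in AM. For the group problem, the hardness holds with unit costs.*

The AM statement for codes is due to Guruswami et al. (2005), and the other two AM statements adapt their argument. The three hardness statements are the new part.

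## 6 Conclusion

For nonnegative models with a fixed number of constraints, sampling estimates the worst absolute gap over a box anchored at the origin within any factor above two. Improving the constant below two is hard for the second level of the polynomial hierarchy. The same boundary governs cyclic group problems, the Frobenius number, and the covering radius of binary codes.

Several questions remain. The degree of the polynomial in Theorem 1 grows with $m$ and $1/\epsilon$, and we do not determine the threshold when $m$ is part of the input. We do not decide the factor of exactly two for gap functions. We also do not treat relative gaps or boxes away from the origin. Finally, our reduction does not directly apply to the covering radius of lattices, where the target ranges over a continuum.

## A Section 2 Results

**Proof of Proposition 1.** Let $y\in\mathbb R_+^{\bar n}$ be an optimal linear programming solution with $\bar Ay=\beta^*$. The vector $x$ is feasible for the relaxation at $\beta$. The vector $(1-\delta)y+\delta x^*-x$ is nonnegative and feasible for the relaxation at $\beta^*-\beta$. Adding their objective values gives
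$$z_{LP}(\beta)+z_{LP}(\beta^*-\beta)\ge(1-\delta)z_{LP}(\beta^*)+\delta z_{IP}(\beta^*).$$
Now subtract the superadditivity inequality $z_{IP}(\beta)+z_{IP}(\beta^*-\beta)\le z_{IP}(\beta^*)$. $\square$

## B Section 3 Results

**Proof of Theorem 1.** Choose a rational $\delta\in(0,1)$ with $2/(1-\delta)\le2+\epsilon$, and let $W=\lceil2\omega_m/\delta\rceil$.

*The algorithm.* Enumerate all triples $(w,J,s)$ of the following kind:

- $w\in\mathbb Z_+^{\bar n}$ satisfies $\|w\|_1\le mW$;
- $J$ indexes a possibly empty set of linearly independent columns of $\bar A$;
- for each $j\in J$, the integer $s_j$ is a power of two with $s_j\le2\bar n\|b\|_\infty$.

There are polynomially many triples. For each, draw $\lceil4(8\bar n/\delta)^m\rceil$ independent uniform integral points $y$ from
$$R(J,s)=\Big\{\sum_{j\in J}\lambda_j\bar a^j \;\Big|\; -s_j\le\lambda_j<s_j\Big\}.$$
List $\bar Aw+y$ whenever it lies in $\widehat{\mathcal B}(0,b)$.

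The set $R(J,s)$ is a fundamental domain, within its span, of the lattice generated by the vectors $2s_j\bar a^j$. Its integral points therefore correspond to a finite quotient group. They can be sampled in polynomial time using the Smith normal form, with negligible error if only fair bits are available.

*Removing flat directions.* Let $\beta^*$ attain $\Delta_{SAD}$, and let $x^*$ be as in Proposition 1. For $x\in\mathbb Z_+^{\bar n}$, let $Z(x)=\{\bar Ax'\mid 0\le x'\le x\}$, where $x'$ is real. Let $L(x)$ be the linear span of $Z(x)$. The width of $Z(x)$ along a linear functional $\phi$ is $\sum_j|\phi(\bar a^j)|x_j$.

Start with $x=x^*$. Suppose this width is at most $W$ for some nonzero functional $\phi$ on $L(x)$ that is integral on $L(x)\cap\mathbb Z^m$. Then set $x_j=0$ for every $j$ in the support of $x$ with $\phi(\bar a^j)\ne0$. This lowers $\|x\|_1$ by at most $W$ and lowers $\dim L(x)$.

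After at most $m$ steps we have $x^*=w+x$ with $w\geq 0$ and $\|w\|_1\le mW$. Moreover, either $x=0$, or $Z=Z(x)$ has lattice width greater than $W$ in $L=L(x)$. If $x=0$, then the algorithm lists $\beta^*=\bar Aw$, using $J=\emptyset$. Assume now that $h=\dim L\ge1$, and normalize volume on $L$ so that $L\cap\mathbb Z^m$ has determinant one.

*Counting points of $\delta Z$.* The body $K=(\delta/2)Z$ has lattice width greater than $\omega_m$. By F1, every translate of $K$ in $L$ contains a lattice point. Hence $K$ contains a measurable set $F$ with exactly one point from each coset of the lattice.

For $y\in K$, the unique lattice point of $y+F$ lies in $K+K=\delta Z$. A given lattice point $z$ arises only from points $y\in z-F$, a set of volume one. Therefore
$$|\delta Z\cap\mathbb Z^m|\ge\mathrm{vol}(K)=(\delta/2)^h\,\mathrm{vol}(Z). \tag{2}$$

*Enclosing $Z$.* Among the vectors $x_j\bar a^j$, choose $h$ that span a parallelepiped of maximum volume, and let $J$ index them. By Cramer's rule, each $x_j\bar a^j$ is a combination of the chosen vectors with coefficients in $[-1,1]$.

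For $j\in J$, let $s_j$ be the power of two with $\bar nx_j<s_j\le2\bar nx_j$. This choice is enumerated, because $x_j\le\|b\|_\infty$ by A1. Then $Z\subseteq R(J,s)$. The chosen parallelepiped lies in $Z$, so
$$|R(J,s)\cap\mathbb Z^m|=\mathrm{vol}(R(J,s))\le(4\bar n)^h\,\mathrm{vol}(Z). \tag{3}$$

*Conclusion.* Call a right-hand side good if its gap is at least $(1-\delta)\Delta_{SAD}/2$. Let $\beta\in\delta Z\cap\mathbb Z^m$. Both $\beta$ and $\beta^*-\beta$ lie in $\widehat{\mathcal B}(0,b)$, and at least one of them is good by Proposition 1. Moreover, $\beta\in Z$ and $\beta^*-\beta=\bar Aw+(\bar Ax-\beta)\in\bar Aw+Z$.

By (2) and (3), for at least one of the triples $(0,J,s)$ and $(w,J,s)$, each draw lists a good point with probability at least $\frac12(\delta/(8\bar n))^m$. All draws for that triple fail with probability at most $e^{-2}<1/4$. $\square$

**Proof of Theorem 2.** Choose an integer $p\ge2$ with $(2+\epsilon/2)/(1-1/p)\le2+\epsilon$. For $\beta\in\mathcal B(0,b)$, let
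$$\hat\beta=\tfrac1p\lfloor\beta\rfloor+(1-\tfrac1p)\lceil\beta\rceil.$$
This point lies in $\mathcal B(0,b)\cap\frac1p\mathbb Z^m$, and $\lfloor\hat\beta\rfloor=\lfloor\beta\rfloor$. Concavity and monotonicity of $z_{LP}$ give
$$\Gamma(\hat\beta)\ge\tfrac1p\Gamma(\lfloor\beta\rfloor)+(1-\tfrac1p)\big(z_{LP}(\lceil\beta\rceil)-z_{IP}(\lfloor\beta\rfloor)\big)\ge(1-\tfrac1p)\Gamma(\beta).$$
Thus the maximum of $\Gamma$ on this grid is at least $(1-1/p)\Delta_{SAH}$. The gap of the matrix $A$ at $\beta$ equals the gap of $pA$ at $p\beta$. Apply Theorem 1 to $(pA,pb)$ with accuracy $\epsilon/2$, and divide the listed points by $p$. $\square$

**Proof of Corollary 1.** Take $\epsilon=\rho-2$, and report the largest gap in the list. For the AM protocol, the challenge is the list. The certificate gives, for each listed $\beta$, a feasible integer solution of value at least $z_{LP}(\beta)-\tau$. If $\Delta\le\tau$, a certificate always exists. If $\Delta>\rho\tau$, none exists with probability at least $3/4$. $\square$

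## C Section 4 Results

**Proof of Lemma 1.** Let $J=4/\eta^2$, and let $q\ge J^2$ be a power of two. Let $\mathbb F$ be a field whose order is the least power of two exceeding $\max\{q,16\nu/\eta^4\}$. Fix a binary basis of $\mathbb F$. For $\gamma,z\in\mathbb F$, let $h_\gamma(z)\in[q]$ record the first $\log_2q$ coordinates of $\gamma z$. Distinct elements collide under $h_\gamma$ for exactly a $1/q$ fraction of all $\gamma$.

Let $P_u$ be the polynomial of degree less than $\nu$ with coefficient vector $u$. The positions are the $t=|\mathbb F|^2$ pairs $(\alpha,\gamma)$, and
$$\mathrm{Enc}(u)_{(\alpha,\gamma)}=h_\gamma(P_u(\alpha)).$$

Call $z$ *heavy for $\alpha$* if $h_\gamma(z)\in\Lambda_{(\alpha,\gamma)}$ for at least an $\eta/2$ fraction of all $\gamma$. Suppose $J$ distinct elements are heavy for the same $\alpha$. For each $\gamma$, the number of them that hash into $\Lambda_{(\alpha,\gamma)}$ is at most $1/\eta$ plus the number of colliding pairs. Averaging over $\gamma$ gives
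$$2/\eta=J\eta/2\le1/\eta+\tbinom J2/q<1/\eta+1,$$
a contradiction. Hence there are at most $J|\mathbb F|$ heavy pairs $(\alpha,z)$, and they can be found by enumeration.

If $u$ must be listed, then $P_u(\alpha)$ is heavy for at least $\eta|\mathbb F|/2$ values of $\alpha$. This number exceeds $\sqrt{\nu J|\mathbb F|}$. Apply F2 to the heavy pairs, and test each resulting polynomial directly. $\square$

**Proof of Lemma 2.** *The circuit.* Represent sets $\Lambda_1,\dots,\Lambda_t\subseteq[q]$ by their $tq$ incidence bits. The circuit reads $s$ copies of these bits and a witness string. It accepts if all of the following hold:

- the copies agree;
- every set has size at most $1/\eta$;
- the witness supplies a satisfying assignment of $\varphi(u,\cdot)$ for every $u$ listed by Lemma 1.

Choose $s$, polynomially bounded, so that the number $P=stq$ of incidence bits is at least the length of the witness. The circuit has polynomial size and at most $2P$ inputs. It accepts when all sets are empty.

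*The game.* Apply F3 to obtain $M$ constraints. At an input variable, the constraints read every symbol other than $1$ as $0$. We use the degree reduction of Papadimitriou and Yannakakis (1991).

Repeat each constraint $P$ times. For each repetition, create two partner vertices, one for each of its variables. For each incidence bit, create $M$ probes carrying that bit's position and symbol. There are $3MP$ vertices, of which $MP$ are probes, and all positions are equally frequent. The vertices belonging to one variable form its *cloud*.

Each vertex has the following outgoing arcs:

- a loop requiring equal answers;
- an arc to its partner imposing their constraint, or a second equality loop if the vertex is a probe;
- equality arcs to its neighbors in an expander on its cloud, taken from F5 with $\lambda=1/2$.

On parallel arcs, we impose all of their conditions. All in-degrees and out-degrees equal an absolute constant $d$.

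A satisfying assignment of the constraints, used for both $f_1$ and $f_2$, wins every arc. The input with empty sets gives such an assignment, which proves (I). If $\Psi$ is true, every family of sets of size at most $1/\eta$ has an accepted witness, which proves (II).

*Proof of (III).* Let $\varphi(u^*,\cdot)$ be unsatisfiable, and set $y^*=\mathrm{Enc}(u^*)$. Fix $I$ with $|I|\ge2\eta t$. Call the incidence bits of the pairs $(i,y_i^*)$ with $i\in I$ *demanded*. An accepted input has $y_i^*\in\Lambda_i$ for fewer than $\eta t$ positions, since otherwise $u^*$ would be listed. Hence every accepted input is zero on at least $s\eta t=\eta P/q$ demanded bits.

Suppose $(f_1,f_2)$ loses a fraction $\xi'$ of the arcs of $G_I$. It then loses $T=3dMP\xi'$ arcs. The constants implied below are absolute.

Because of the loops, $f_1$ and $f_2$ differ on at most $T$ vertices. Thus $(f_1,f_1)$ loses at most $(d+1)T$ arcs. Let $g$ give each variable a most frequent value of $f_1$ on its cloud, and an arbitrary value if the cloud is empty. Every other value occupies at most half of the cloud. By expansion, $f_1$ disagrees with $g$ on at most $4(d+1)T$ vertices.

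It follows that $g$ violates $O(T)$ of the $MP$ repeated constraints, and hence an $O(\xi')$ fraction of the original constraints. Likewise, $g$ differs from $1$ at only $O(T)$ probes of demanded bits, and hence on only $O(\xi'P)$ demanded bits.

By F3, some accepted input differs from the input read from $g$ in $O(\xi'P)$ bits. That accepted input is zero on only $O(\xi'P)$ demanded bits. Therefore $\eta P/q=O(\xi'P)$, and $\xi'$ is bounded below by a positive constant $\xi$. $\square$

**Proof of Proposition 2.** *Constants.* Take the game of Lemma 2, with vertex set $V$, and let $\kappa$ be given by F4. First choose an integer $r\ge6/\eta$ with
$$2^{-\kappa r}<\frac1{8r^2}. \tag{4}$$
Then choose $\lambda>0$ with
$$2d^r\lambda^2\le\eta^3. \tag{5}$$
In particular, $r\lambda^2\le\eta^2$. Let $d'$ be the degree given by F5 for this $\lambda$.

*Variables.* Let $n_0=|V|^r$. For each $\mathbf v\in V^r$, create a left variable and a right variable, both with alphabet $\Sigma^r$.

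A *slot* is a pair $(\mathbf v,j)$ such that the $j$th coordinate $v_j$ is a probe. It inherits the position and symbol of $v_j$. There are $N=rn_0/3\ge1/\eta$ slots, and each has one universal variable. The slots of position $i$ form *pool $i$*. Every pool has $N/t$ slots. Place an expander from F5, with parameter $\lambda$, on each pool.

Given one label for each neighbor of a slot, say that the slot *fires* if at least a $2\eta$ fraction of its neighbors are labeled with the slot's symbol.

*Constraints.* Create one constraint for each arc $(\mathbf v,\mathbf v')$ of the repeated game. Its variables are the left variable of $\mathbf v$, the right variable of $\mathbf v'$, and the universal variables of all neighbors of the slots $(\mathbf v,j)$. A tuple with left label $\sigma$ and right label $\sigma'$ is allowed if both of the following hold:

- the repeated game accepts $(\sigma,\sigma')$ on this arc;
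- $\sigma_j=1$ for every slot $(\mathbf v,j)$ that fires.

The arity is at most $2+rd'$, and each variable occurs in at most $d'd^r$ constraints.

Take an accepted pair $(\sigma,\sigma')$, which exists by Lemma 2(I). Set $\sigma_j=\sigma'_j=1$ whenever $v_j$ is a probe. The resulting pair is still accepted, and it is allowed with any universal labels. We call it a *repair* of the arc. In particular, every constraint has an allowed tuple.

*Proof of (I).* Fix a target $y$, and label the universal variables faithfully. Let $\Lambda_i$ consist of the symbols that $y$ assigns to at least an $\eta$ fraction of pool $i$. Then $|\Lambda_i|\le1/\eta$. Take the strategy from Lemma 2(II), and use it coordinatewise to give one label to each left and right variable. This uses $2n_0=6N/r\le\eta N$ labels.

Call a slot with position $i$ and symbol $a$ *exceptional* if it fires although $a\notin\Lambda_i$. At such a slot, the frequency of $a$ among the neighbors exceeds its frequency in the pool by more than $\eta$. Apply (1) to each symbol class in each pool, and sum. This shows that there are at most $\lambda^2N/\eta^2$ exceptional slots.

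A constraint can fail only if its left vertex has an exceptional slot. Add the two labels of a repair for each such constraint. By (5), this adds at most $2d^r\lambda^2N/\eta^2\le\eta N$ labels. The resulting multi-assignment is satisfying and costs at most $(1+2\eta)N$.

*Proof of (II).* Let $y^*$ be given by Lemma 2(III), and let the target equal $y_i^*$ throughout pool $i$. Suppose a satisfying multi-assignment costs at most $(2-6\eta)N$.

Let $H$ be the set of faithful variables. The universal variables cost $2N-|H|\ge N$. Hence $|H|\ge6\eta N$, and the left and right variables have at most $N$ labels in total. Let $I$ be the set of pools in which $H$ has density at least $3\eta$. Averaging gives $|I|\ge3\eta t$.

Call $\mathbf v$ *deficient* if one of its slots lies in a pool of $I$ and has less than a $2\eta$ fraction of its neighbors in $H$. By (1), the number of deficient vertices is at most
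$$\lambda^2N/\eta^2=r\lambda^2n_0/(3\eta^2)\le n_0/3.$$
Also, at most $N/(2r)=n_0/6$ left and right variables have more than $2r$ labels. The repeated game is regular. Thus at least half of its arcs have a left vertex that is not deficient and at most $2r$ labels at each end.

Consider such an arc $(\mathbf v,\mathbf v')$, and an allowed tuple selected from the multi-assignment, with left and right labels $\sigma$ and $\sigma'$. Suppose $v_j$ is a probe $(i,y_i^*)$ with $i\in I$. At least a $2\eta$ fraction of the neighbors of $(\mathbf v,j)$ are faithful, and their only available label is $y_i^*$. The slot therefore fires, so $\sigma_j=1$. Acceptance then gives $\sigma'_j=1$. Hence $(\sigma,\sigma')$ is accepted on this arc in the $r$-fold repetition of $G_I$.

Now choose one label for each left and right variable, independently and uniformly from its set, and arbitrarily if the set is empty. The expected fraction of arcs won in the repetition of $G_I$ is at least
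$$\tfrac12(2r)^{-2}=\frac1{8r^2}.$$
This contradicts Lemma 2(III), F4, and (4). $\square$

**Proof of Proposition 3.** *Digits.* Take the labeling system of Proposition 2. Create one *universal digit* for each $p\in U$. For each constraint, create one *check digit* for every choice of label sets $(B_v)$ on its variables such that $\prod_vB_v$ contains no allowed tuple. The label $(v,\sigma)$ *covers* this check digit if $v$ belongs to the constraint and $\sigma\notin B_v$. Each label covers a bounded number of digits.

A multi-assignment is satisfying if and only if its labels cover every check digit. Indeed, an allowed tuple lies outside each such product, so one of its entries covers the corresponding digit. Conversely, if a constraint fails, then the choice $B_v=S_v$ gives an uncovered digit.

*Items.* Let $R=2N$ and $Q=q(R+1)$. For $z\in\{0,\dots,Q-1\}$, define
$$\mathrm{sym}(z)=1+\lfloor z/(R+1)\rfloor\in[q].$$
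Order the digits arbitrarily. Let $E$ be their number, let $D=Q^E$, and identify the integers in $[0,D)$ with their base-$Q$ digit vectors.

An integer has *type* $(v,\sigma)$ if it satisfies the following conditions:

- its check digits vanish, except possibly those covered by $(v,\sigma)$;
- its universal digits vanish, except that, if $v\in U$, its digit at $v$ has symbol $\sigma$.

Let $g_1,\dots,g_k$ be the integer $1$ together with all positive integers that have a type. Each type contains $Q^{O(1)}$ integers, so this list can be constructed in polynomial time.

*Proof of (I).* Given $z\in[0,D)$ with digits $z_e$, set $y_p=\mathrm{sym}(z_p)$. Take the multi-assignment from Proposition 2(I), and allocate each check digit to one of its labels that covers it.

For each label, form the integer that agrees with $z$ on the allocated digits, agrees with $z$ on the label's own digit if its variable is universal, and is zero elsewhere. This integer has the type of its label. The integers formed sum to $z$ without carries. After zeros are discarded, at most $(1+2\eta)N$ terms remain.

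*Proof of (II).* Let $y$ be the target from Proposition 2(II). Define $z^*$ by $z_p^*=y_p(R+1)-1$ on universal digits and $z_e^*=R$ on check digits. Every digit of $z^*$ is at least $R$.

Suppose $z^*$ is congruent modulo $D$ to a sum of $K\le(2-6\eta)N<R$ terms. Treat the terms equal to $1$ as an initial carry into the lowest digit. Fix a type for each remaining term, and let the multi-assignment consist of these types.

In the base-$Q$ addition, every carry is at most $K$. This holds initially, and it is preserved because $(K+K(Q-1))/Q=K$. Thus a digit to which no typed term contributes would have value less than $R$, which is impossible. It follows that every check digit is covered, so the multi-assignment is satisfying. It also follows that each $p\in U$ has at least one term of a type $(p,\sigma)$.

Suppose $p$ has exactly one such term. That term's digit at $p$ equals $z_p^*$ minus a carry smaller than $R$, so its symbol is $y_p$. Hence $p$ is faithful. Every unfaithful universal variable therefore accounts for at least two terms, and the multi-assignment costs at most $K$. This contradicts Proposition 2(II). $\square$

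**Proof of Theorem 3.** Choose $\eta$ so that $2-6\eta\ge\rho(1+3\eta)$. Take the output of Proposition 3, and consider
$$\max\Big\{Dx_0+\sum_{j=1}^k(g_j-1)x_j \;\Big|\; Dx_0+\sum_{j=1}^kg_jx_j\le\beta,\ x\in\mathbb Z_+^{k+1}\Big\}.$$
Set $b=D$ and $\tau=(1+3\eta)N$. This model satisfies A1, and $z_{LP}(\beta)=\beta$. For integral $\beta$, writing $h$ for the slack gives
$$\Gamma(\beta)=\min\Big\{h+\sum_{j=1}^kx_j \;\Big|\; Dx_0+\sum_{j=1}^kg_jx_j+h=\beta,\ x\in\mathbb Z_+^{k+1},\ h\in\mathbb Z_+\Big\}. \tag{6}$$

If $\Psi$ is true, apply Proposition 3(I) to the remainder of $\beta$ modulo $D$. This gives $\Gamma(\beta)\le(1+2\eta)N$ for every integral $\beta\ge0$. For real $\beta\geq 0$, we obtain $\Gamma(\beta)\le\Gamma(\lfloor\beta\rfloor)+1\le\tau$, because $\eta N\ge1$.

If $\Psi$ is false, regard the slack in (6) as $h$ copies of $g_1=1$. Proposition 3(II) gives $\Gamma(z^*)>(2-6\eta)N\ge\rho\tau$, and $z^*\in\widehat{\mathcal B}(0,b)$.

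This proves both statements for $m=1$. For larger $m$, repeat the constraint $m$ times and set $b=(D,\dots,D)$. The new gap at $\beta$ is the old gap at $\min_i\beta_i$. $\square$

**Proof of Corollary 2.** The case $\rho>2$ is Corollary 1. An integer programming oracle can be simulated in polynomial time with an NP oracle. By Theorem 3, an estimate with $\rho<2$ would then solve a $\Pi_2^p$-hard problem in randomized polynomial time with an NP oracle. This collapses the hierarchy. $\square$

## D Section 5 Results

**Proof of Theorem 4.** *Group problems.* Use the generators of Proposition 3 with unit costs, and denote the lattice programming gap by $\Delta_G$. It is at most $(1+2\eta)N$ if $\Psi$ is true, and it exceeds $(2-6\eta)N$ if $\Psi$ is false. Taking $\eta$ small proves hardness.

For membership in AM, allow arbitrary costs, and let $f(z)$ be the optimal cost of residue $z$. Suppose $f(z^*)>2\tau$. Since $f(z^*)\le f(z)+f(z^*-z)$, at least half of all residues have cost greater than $\tau$. The verifier asks for solutions of cost at most $\tau$ for three random residues. The entries of these solutions may be taken smaller than $D$.

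*The Frobenius number.* Let $M=1/\eta$, and use the integers $D$ and $MD+g_j$, $j\in[k]$. Their greatest common divisor is one, because $g_1=1$. Let $F$ be their Frobenius number, and let $f$ refer to unit costs.

The least representable integer in the residue class $z$ modulo $D$ lies between $MDf(z)$ and $(M+1)Df(z)$. The largest of these least representatives is $F+D$ (Brauer and Shockley 1962). Hence
$$MD\Delta_G-D\le F\le(M+1)D\Delta_G.$$
If $\Psi$ is true, then $F\le(1+\eta)(1+2\eta)MDN$. If $\Psi$ is false, then $F>(2-7\eta)MDN$. The ratio of these bounds tends to two as $\eta\to0$.

For membership in AM, consider any instance, with largest integer $a$ and Frobenius number $F<a^2$. Let $h=\lfloor\tau\rfloor$. The verifier asks for a representation of $2h+1$. For each $0\le j\le\lceil2\log_2a\rceil$, it also asks for representations of ten random integers from $(h,h+2^j]$. If $F\le\tau$, all of these exist.

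If $F>2\tau$, then $F\ge2h+1$, and the case $F=2h+1$ is detected directly. Otherwise, the integers in $(h,F-h)$ form a nonempty set that is invariant under $z\mapsto F-z$. The integers $z$ and $F-z$ cannot both be representable, so at least half of this set is not representable. One of the sampled intervals contains the set and is at most twice as large. The verifier therefore rejects with probability at least $1-(3/4)^{10}>3/4$.

*Binary codes.* Repeat the construction of Proposition 3 with each digit taking values in $\mathbb F_2^s$, where $s$ is a constant with $2^s>q$. Choose a map $\mathrm{sym}:\mathbb F_2^s\to[q]$ under which every symbol has a nonzero preimage. Add digits as binary vectors, and omit the extra integer $1$. Let the columns of the parity-check matrix be the nonzero vectors that have a type.

These columns span the whole digit space. Every vector supported on one universal digit has a type. Each check digit is covered by some label, because its constraint has an allowed tuple. Differences of vectors of that label's type give every vector supported on that digit. The covering radius is therefore the maximum, over all digit vectors, of the least number of columns summing to that vector.

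If $\Psi$ is true, the proof of Proposition 3(I) expresses every digit vector as a sum of at most $(1+2\eta)N$ columns.

If $\Psi$ is false, take the target $y$ from Proposition 2(II). Choose $z^*$ with every digit nonzero and with $\mathrm{sym}(z_p^*)=y_p$ for all $p\in U$. In any representation of $z^*$, fix a type for each column used. These types cover every check digit, and every universal variable has at least one column. A universal variable with exactly one column is faithful. By Proposition 2(II), more than $(2-6\eta)N$ columns are needed.

Taking $\eta$ small proves hardness. Membership in AM at factor two is proved by Guruswami et al. (2005). $\square$
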